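# Overparameterization and generalization error at random points: a sharp threshold for weighted trigonometric interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Chou, Rauhut and Ward considered a random Fourier series with coefficients of size $k^{-r}$, sampled at $n$ equispaced points. They proved that weighted min-norm interpolation with $p>n$ features can beat every least squares fit with $p\le n$ features if the weight exponent satisfies $q\ge r\ge1$, and they left the case of random points open. For independent uniform points, we determine the exponent of the risk when $p=n^{1+\delta}$. For $q=r>1/2$ this gives a sharp, explicit threshold $\delta_c(r)\in(0,1/2)$. If $\delta>\delta_c$, interpolation beats every underparameterized fit by a constant factor. If $\delta<\delta_c$, it loses to the best such fit by a power of $n$. For $r=1$ the transition is at $p=n^{9/8}$. For equispaced points we replace the condition $r\ge1$ by the optimal one, $r\ge0.8643\ldots$, and show that the whole risk curve is then strictly decreasing.

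## 1. Introduction

Suppose that a periodic function is known at $n$ points and is to be estimated by a trigonometric polynomial with $p$ coefficients. For $p\le n$ one uses least squares. For $p>n$ many polynomials fit the data, and a smooth one can be selected by minimizing a norm that gives the $k$th coefficient the weight $(k+1)^q$.

Xie, Chou, Rauhut and Ward [1] compared the two regimes for random functions whose $k$th coefficient has size $(k+1)^{-r}$. Their "lowest risk" theorem says that, for equispaced points and $q\ge r\ge1$, the best overparameterized estimator is strictly better than the best underparameterized one. The proof diagonalizes circulant matrices and so depends on the grid. They proposed random sampling points as an open direction, and reported preliminary experiments in which such points behaved like the grid apart from a blow-up near $p=n$. This leads to the question:

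> *At random sampling points, does overparameterization still lower the risk, and how many parameters does it take?*

The answer differs from that for the grid. The blow-up covers a polynomially long range of $p$, whose end is determined by rare clusters of a few sampling points.

### 1.1 Main Contribution and Outline

We prove three results in the model of [1].

- Theorem 3.1 gives the exponent of the risk at random points for $p=n^{1+\delta}$ with any $\delta>0$. It covers all $q\ge r>1/2$ and a range of smaller $q$.
- Theorem 4.2 answers the question for the weights $q=r$ recommended in [1]. Overparameterization wins above $p=n^{1+\delta_c(r)}$ and loses below it. Some values are:

| $r$ | $3/4$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|
| threshold for $p$ | $n^{5/4}$ | $n^{9/8}$ | $n^{13/12}$ | $n^{21/20}$ |

- Theorem 4.4 gives the optimal range of $r$ in the lowest risk theorem on the grid. In that range *every* $p>n$ beats every $p\le n$, and no divisibility conditions are needed.

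Section 2 sets up the model. Section 3 analyzes the overparameterized regime, and Section 4 compares it with the underparameterized one. Section 5 explains the threshold in an example. Deferred proofs are in the appendices.

### 1.2 Previous work on generalization and overparameterization

The model of [1] builds on the Fourier model of Belkin, Hsu and Xu [2]. It was extended to weighted and noisy data in [3], and benign overfitting with weighted Fourier features was studied in [4]. The recent papers [5, 6] treat random Fourier matrices with isotropic coefficients and unweighted estimators. In particular, [6] shows that with noise the risk averaged over uniform points diverges. We work conditionally on the points.

The closest result for scattered points is due to Li [7]. For fixed points, he proved that the weighted interpolants converge to a kernel interpolant as $p\to\infty$, and he bounded the error of the limit. The finite-degree guarantees of Kunis and Potts [8] and of Chandrasekaran and Mhaskar [9] take $p$ at least of the order of the inverse minimal separation. For random points this is of order $n^2$. That many Fourier features are also necessary for a well-conditioned Gram matrix [10]. Our threshold lies below $n^{3/2}$, in the ill-conditioned range.

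Several ideas in the proofs come from earlier work. Divided differences and near orthogonality of clusters were used for Vandermonde matrices by Batenkov, Diederichs, Goldman and Yomdin [11]. Localized Lagrange polynomials appear in [12, 13]. Describing smoothness of data by divided differences goes back to Whitney [14]. Averaging local gap lengths, instead of using the largest gap, follows Krieg and Sonnleitner [15]. We prove the versions that we need.

## 2. Formulation

We identify $x$ with $z=e^{ix}$ on the unit circle and use Euclidean distances. Let $\mathcal P_p$ be the space of polynomials $g=\sum_{0\le k<p}g_kz^k$, with the $L^2$ norm $\|g\|^2=\sum_k|g_k|^2$.

**Definition 2.1 (Random Fourier series with $r$-decaying coefficients [1]).** The target is $f=\sum_{0\le k<D}\theta_kz^k$, where the $\theta_k$ are centered and uncorrelated, with variances $a_k=c_r(k+1)^{-2r}$ summing to one.

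We write $f_{<K}$ and $f_{\ge K}$ for the parts of $f$ with frequencies $k<K$ and $k\ge K$. The function is observed on a set $Z$ of $n$ nodes. For data $y$ on $Z$, put

$$
I_py=\begin{cases}\arg\min_{g\in\mathcal P_p}\sum_{z\in Z}|g(z)-y(z)|^2,&p\le n,\\[2pt]
\arg\min\big\{\sum_k(k+1)^{2q}|g_k|^2:\ g\in\mathcal P_p,\ g|_Z=y\big\},&p\ge n.\end{cases}
$$

The two definitions agree at $p=n$. We abbreviate $I_p(g|_Z)$ to $I_pg$. The risk, conditional on $Z$, is

$$
\operatorname{risk}(p)=\mathbb E_\theta\|f-I_pf\|^2=\sum_{k<D}a_k\|z^k-I_pz^k\|^2,\qquad
\operatorname{risk}^*_{\rm under}=\min_{p\le n}\operatorname{risk}(p).\tag{2.1}
$$

Except in Theorem 4.4, the nodes are independent and uniform, $q,r>1/2$, and $D\ge n^2$. "With high probability" means with probability tending to one as $n\to\infty$. Our events and constants do not depend on $p$ or $D$. By (2.1), the risk bounds for finite $p$ therefore also hold for $D=\infty$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $q$, $r$ and fixed auxiliary parameters. We set

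$$
s=r-\tfrac12,\quad \sigma=q-\tfrac12,\quad m=\lfloor\sigma\rfloor+1,\quad d=\operatorname{dist}(\sigma,\mathbb Z),\quad \mu=\sigma-d\in[m-1,m),
$$

and define $\delta$ by $p=n^{1+\delta}$. Since $I_p$ has rank at most $n$, the Eckart–Young theorem gives

$$
\operatorname{risk}(p)\ge\sum_{n\le k<D}a_k\gtrsim n^{-2s}.\tag{2.2}
$$

A set $S$ of $j+1$ points has *order* $j$, and its divided difference is
$$y[S]=\sum_{z\in S}y(z)\prod_{z'\in S\setminus\{z\}}(z-z')^{-1}.$$
Let $v_S(k)$ be the divided difference of $z^k$. It is a sum of $\binom kj$ monomials in the points, so $|v_S(k)|\le k^j$. When $k\operatorname{diam}S>1$, apply the recursion for divided differences to a pair of points realizing the diameter. Induction gives

$$
|v_S(k)|\le2^j\max\prod_{i=1}^j\min\{k,1/\operatorname{diam}S_i\},\tag{2.3}
$$

where the maximum is over *chains* $S_1\subset\dots\subset S_j=S$ with $S_i$ of order $i$.

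## 3. Risk Analysis for Random Points in the Overparameterized Setting

Define

$$
\varphi_j(\delta)=1-\frac{2s}{j}-2\min\Big\{\delta,\frac1j\Big\}(j-\mu)_+,\qquad \varphi(\delta)=\sup_{j\ge1}\varphi_j(\delta).\tag{3.1}
$$

These functions are nonincreasing in $\delta$. The term $\varphi_j$ measures the effect of the tightest group of $j+1$ nodes.

**Theorem 3.1 (Risk in overparameterized regime).** *Let $q,r>1/2$ with $4q\ge2r-1$, and let $\varepsilon>0$. With high probability, simultaneously for all $n\le p\le D$,*

$$
\operatorname{risk}(p)\ge n^{1-2r+\varphi(\delta)_+-\varepsilon},
\qquad\text{and}\qquad
\operatorname{risk}(p)\le n^{1-2r+\varphi(\delta)_++\varepsilon}\quad\text{if }\delta\ge\varepsilon .
$$

**Remark 3.2.** We have $\varphi(\delta)\to1$ as $\delta\to0$. Hence for $n\le p\le n^{1+o(1)}$ the risk is at least $n^{2-2r-o(1)}$, which diverges if $r<1$. On the grid, $q=r$ and $p=2n$ already give risk $O(n^{1-2r})$ [1].

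The proof rests on the following lemmas, which are proved in Appendix A. Fix an integer $j_0\ge m$ and a number $0<\gamma<1/(4j_0)$, with $\gamma<d$ if $d>0$. Put

$$
N=\lfloor n/\log^2n\rfloor,\quad M=n^{1+\gamma},\quad L=\lceil n^{1+2\gamma}\rceil,\quad J=\lceil2/\gamma\rceil,\quad \rho=\mu+\gamma/2 .
$$

A *cluster* is a connected component of the graph joining nodes at distance at most $1/M$.

**Lemma 3.3 (Geometry of the nodes).** *With high probability:*

(a) *$\frac n2\|g\|^2\le\sum_{z\in Z}|g(z)|^2\le2n\|g\|^2$ for all $g\in\mathcal P_N$.*

(b) *For $j\le J$ and all powers of two $h_1,\dots,h_j\in[n^{-3},1]$, at most $n^{1+\gamma}\prod_i(nh_i)$ tuples $(z_0,\dots,z_j)$ of distinct nodes satisfy $|z_i-z_0|\le h_i$ for all $i\ge1$.*

(c) *Distinct nodes are at least $n^{-3}$ apart, and every cluster has at most $J$ nodes.*

(d) *For each $1\le j\le j_0$ there is a cluster of order $j$ with diameter in $[h/2,h]$, where $h=n^{-1-1/j}\log n$.*

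We work on this event, with $n$ large. To separate the clusters from one another, we make the weights constant below frequency $L$. For $p\ge L$ and $t>0$, let

$$
\omega_k=\max\{k+1,L\},\qquad \|g\|_t^2=\sum_{k<p}\omega_k^{2t+1}|g_k|^2 .
$$

Let $\tilde Iy\in\mathcal P_p$ be the interpolant on $Z$ of least norm $\|\cdot\|_\sigma$.

**Lemma 3.4 (Flattening the weights).** *For $p\ge L$, all data $y$, and all $k<p$,*

$$
\tfrac12\|\tilde Iy\|\le\|I_py\|\lesssim(L/N)^{2q}\|\tilde Iy\|,\qquad \|z^k-I_pz^k\|\lesssim\big((k+1)/N\big)^{2q}.
$$

For a set $C$ of at most $J$ points, let
$$\|y\|_{t,C}=\min\{\|g\|_t:\ g\in\mathcal P_p,\ g=y\text{ on }C\},$$
and let $g_C$ be the minimizer for $t=\sigma$. Call a subset $S\subset C$ of order $j$ *admissible* if $j\le m$ or $\operatorname{diam}S\le2/p$. Its *scale* is

$$
\Lambda_S=L\quad(j<m),\qquad \Lambda_S=\operatorname{median}\{L,1/\operatorname{diam}S,p\}\quad(j\ge m).
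$$

The next two lemmas are deterministic. They hold for arbitrary integers $p\ge L\ge4J$, with constants independent of $L$, $p$ and the points.

**Lemma 3.5 (Interpolation on one cluster).**

(a) *For $z_*\in C$ and $K\ge4J$, there is a polynomial $\chi$ of degree at most $K-1$, equal to $1$ at $z_*$ and to $0$ on the rest of $C$, with*
$$\|\chi\|\lesssim K^{-1/2}\prod_{z\in C\setminus\{z_*\}}\max\Big\{1,\frac1{K|z-z_*|}\Big\}.$$

(b) *If $m-1<t<m$, then $\|y\|_{t,C}\asymp\max_S\Lambda_S^{t-j}|y[S]|$, where $S\subset C$ ranges over admissible sets and $j$ is the order of $S$.*

(c) *If $d>0$, then $\|g_C\|_\rho\lesssim\|y\|_{\rho,C}$.*

Part (c) is the central estimate. The interpolant chosen for smoothness $\sigma$ remains optimal up to a constant for a smoothness arbitrarily close to $\sigma-d$. This is how $d$ enters (3.1).

Let $U_C$ be the space of sequences $u(k)=\sum_{z\in C}c_zz^k$, and put $\|u\|_{[K]}^2=\sum_{0\le k<K}|u(k)|^2$.

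**Lemma 3.6 (Exponential sums).**

(a) *For $u\in U_C$ and integers $K\ge4J$, we have $\max_{0\le k<2K}|u(k)|\lesssim K^{-1/2}\|u\|_{[K]}$.*

(b) *Let $C,C'$ have at most $J$ points each, mutual distance $\Delta\ge2J^2/L$, and diameters at most $J\Delta$. For $u\in U_C$, $u'\in U_{C'}$ and $\alpha,\alpha'>0$,*
$$
\Big|\sum_{k<p}\omega_k^{-\alpha-\alpha'}u(k)\overline{u'(k)}\Big|\lesssim\frac1{L\Delta}\Big(\sum_{k<p}\omega_k^{-2\alpha}|u(k)|^2\Big)^{1/2}\Big(\sum_{k<p}\omega_k^{-2\alpha'}|u'(k)|^2\Big)^{1/2}.
$$

**Lemma 3.7 (Gluing the clusters).** *Let $p\ge L$. Put $\Gamma y=\sum_Cg_C$ and $[y]_t^2=\sum_C\|y\|_{t,C}^2$, with sums over all clusters. If $t=\sigma$, or if $t=\rho$ and $d>0$, then*
$$
\|\tilde Iy\|_t\lesssim[y]_t,\qquad \|\tilde Iy-\Gamma y\|_t\lesssim\eta\,[y]_t,\qquad\text{where }\eta=n^{-\gamma}\log n .
$$

We always have $\|g\|\le L^{-t-1/2}\|g\|_t$. If $d=0$, then $\rho>\sigma$ and $[y]_\sigma\le L^{\sigma-\rho}[y]_\rho$. Thus, whether or not $d=0$,

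$$
\|\tilde Iy\|\lesssim L^{-\rho-1/2}[y]_\rho,\qquad \|\tilde Iy-\Gamma y\|\lesssim\eta L^{-\rho-1/2}[y]_\rho .\tag{3.2}
$$

The last lemma optimizes over the shapes of clusters.

**Lemma 3.8 (Worst shape of a cluster).** *Let $\kappa,\delta\ge0$ and $\beta_1\ge\dots\ge\beta_j\ge0$. Assume that $\sum_i\beta_i\le1$, and that $\beta_j\ge\delta$ if $j>m$. Put*
$$
\Phi(\beta,\kappa,\delta)=\sum_{i=1}^j\big(2\min\{\kappa,\beta_i\}-\beta_i\big)-2s\kappa-2\min\{\delta,\beta_j\}(j-\mu)_+ ,
$$
*with $\Phi=-2s\kappa$ for $j=0$. Then $\Phi\le\varphi(\delta)_+$. If $\varphi(\delta)<0$, then $\Phi\le-\kappa\min\{|\varphi(\delta)|,2s\}$.*

### 3.1 Upper Bound for the Weighted Min-norm Risk

**Proposition 3.9 (Effect of high frequencies).**

(a) *For $\varepsilon>0$, with high probability $\mathbb E_\theta\|I_pf_{\ge n}\|^2\le n^{-2s+\varphi(\delta)_++\varepsilon}$ whenever $\delta\ge\varepsilon$.*

(b) *If $\delta_0>0$ and $\varphi(\delta_0)<0$, there is $c>0$ such that with high probability $\mathbb E_\theta\|I_pf_{\ge p}\|^2\le n^{-2s-c}$ whenever $\delta\ge\delta_0$.*

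*Proof.* Let $K=n$ in (a) and $K=p$ in (b). Take $\gamma$ small enough that $p\ge L$. In this proof, constants in $O(\gamma)$ depend only on $q$ and $r$. Lemma 3.4, (3.2) and Lemma 3.5(b) give

$$
\mathbb E_\theta\|I_pf_{\ge K}\|^2\lesssim n^{O(\gamma)}\sum_SL^{-2\rho-1}\Lambda_S^{2\rho-2j}\sum_{k\ge K}k^{-2s-1}|v_S(k)|^2,
$$

where $S$ runs over the admissible subsets of all clusters.

Bound the maximum in (2.3) by a sum over chains. Round $\operatorname{diam}S_i$ up to a power of two, written $n^{-1-\beta_i}$. Then $2\ge\beta_1\ge\dots\ge\beta_j\ge0$. Split the frequencies into blocks $[n^{1+\kappa},2n^{1+\kappa})$ with $n^{1+\kappa}\in\{K,2K,4K,\dots\}$. For fixed $j,\beta,\kappa$ we have three estimates.

- By Lemma 3.3(b), there are at most $n^{1+\gamma-\sum\beta_i}$ chains. In particular there are none unless $\sum\beta_i\le1+\gamma$.
- The sum over the block is $\lesssim n^{-2s(1+\kappa)+2j+2\sum\min\{\kappa,\beta_i\}}$.
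- The weight $L^{-2\rho-1}\Lambda_S^{2\rho-2j}$ is at most $n^{-2j-1}$ if $j<m$, and at most $n^{-2j-1-2\min\{\delta,\beta_j\}(j-\rho)}$ if $j\ge m$.

The product is $\lesssim n^{-2s+\Phi(\beta,\kappa,\delta)+O(\gamma)}$. There are $O(\log^Jn)$ choices of $(j,\beta)$ and $O(\log n)$ blocks with $\kappa\le2$. For $\kappa\ge2$ the bounds decrease geometrically. It therefore suffices to bound $\Phi$.

Put $\tilde\delta=\delta/(1+2\gamma)$. If $j>m$, admissibility gives $\beta_j\ge\delta-\log_n4\ge(1+\gamma)\tilde\delta$. By monotonicity in $\delta$ and homogeneity,

$$
\Phi(\beta,\kappa,\delta)\le(1+\gamma)\,\Phi\Big(\frac\beta{1+\gamma},\frac\kappa{1+\gamma},\tilde\delta\Big),
$$

and Lemma 3.8 applies to the right side. Moreover $\varphi(\tilde\delta)\le\varphi(\delta)+4\gamma$, because $\min\{\delta,1/j\}(j-\mu)_+\le1$. In (a) we obtain $\Phi\le\varphi(\delta)_++O(\gamma)$. In (b) we have $\kappa\ge\delta_0$, so $\Phi\le-\delta_0\min\{|\varphi(\delta_0)|-4\gamma,2s\}$ for small $\gamma$. Taking $\gamma$ sufficiently small proves both claims. ∎

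*Proof of the upper bound in Theorem 3.1.* By Lemma 3.4 and $4q-2r\ge-1$, the terms $k<n$ in (2.1) contribute at most a constant times
$$N^{-4q}\sum_{k<n}(k+1)^{4q-2r}\le n^{-2s+o(1)}.$$
The other terms contribute at most $2\sum_{k\ge n}a_k+2\mathbb E_\theta\|I_pf_{\ge n}\|^2$. Apply Proposition 3.9(a) with $\varepsilon/2$. ∎

### 3.2 Lower Bound for the Weighted Min-norm Risk

*Proof of the lower bound in Theorem 3.1.* The quantity $\min\{\delta,1/j\}(j-\mu)_+$ is nondecreasing in $j$. Hence $\varphi\le\max_{j\le j_0}\varphi_j+2s/j_0$. Choose $j_0\ge m$ with $2s/j_0<\varepsilon/2$. In view of (2.2), it suffices to prove

$$
\operatorname{risk}(p)\gtrsim n^{-2s+\varphi_j(\delta)-O(\gamma)}\qquad(1\le j\le j_0),\tag{3.3}
$$

where the constant in $O(\gamma)$ depends only on $q,r,j_0$.

Let $S=\{z_0,\dots,z_j\}$ and $h$ be as in Lemma 3.3(d). Let $y$ vanish on $Z\setminus\{z_j\}$ and satisfy $y[S]=1$. By Lemma 3.5(a), for $L\le K\le1/h$ there is a polynomial $\chi_K$ with

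$$
\deg\chi_K\le K-1,\qquad \chi_K=y\text{ on }S,\qquad \|\chi_K\|\lesssim K^{-j-1/2}.\tag{3.4}
$$

**Step 1: reduction to the data $y$.** Apply the case $t=\sigma$ of Lemma 3.7 with $(s,D)$ in place of $(\sigma,p)$, and use (3.4) with $K=1/h\le D$. This gives $g\in\mathcal P_D$ with $g|_Z=y$ and $\|g\|_s^2\lesssim h^{2j-2s}$. By Cauchy–Schwarz and (2.1),
$$\|g-I_pg\|^2\le\operatorname{risk}(p)\sum_k|g_k|^2/a_k\lesssim\operatorname{risk}(p)\|g\|_s^2.$$
By (2.2), also $\|g\|^2\le L^{-2r}\|g\|_s^2\lesssim\operatorname{risk}(p)\|g\|_s^2$. Therefore $\operatorname{risk}(p)\gtrsim h^{2s-2j}\|I_py\|^2$, and (3.3) follows from

$$
\|I_py\|\gtrsim n^{-j-1/2-\min\{\delta,1/j\}(j-\mu)_+-O(\gamma)} .\tag{3.5}
$$

If $p<L$, then (3.5) holds because $1=|(I_py)[S]|\le p^{j+1/2}\|I_py\|$.

Now let $p\ge L$ and $P=\min\{p,1/h\}$. With a small constant $c_0>0$, we first prove (3.5) in three cases:

- (i) $j<m$;
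- (ii) $j=m$ and $d=m-\sigma$;
- (iii) $j\ge m$ and $ph\le c_0$.

**Step 2: reduction to one cluster.** We have $\Gamma y=g_S$. Using (3.4) with $K=L$ or $K=P$ gives $[y]_\rho\lesssim L^{\rho-j}(L/P)^{(j-\rho)_+}$. Since $P/L\le n$, (3.2) yields
$$\|\tilde Iy-g_S\|\lesssim n^{-\gamma/2}(\log n)\,L^{-j-1/2}(L/P)^{(j-\mu)_+}.$$
By Lemma 3.4, it is enough to prove

$$
\|g_S\|\gtrsim(\log n)^{-1}L^{-j-1/2}(L/P)^{(j-\mu)_+}.\tag{3.6}
$$

Put $b_k=\omega_k^{-2\sigma-1}$ and $v_i=v_{\{z_0,\dots,z_i\}}$. Let $u$ be $v_j$ minus its orthogonal projection onto the span of $v_0,\dots,v_{j-1}$, in the $\ell^2$ space with weights $(b_k)_{k<p}$. Put $W=\sum_{k<p}b_k|u(k)|^2$. Interpolating $y$ on $S$ means that $\sum_kg_kv_i(k)$ is $0$ for $i<j$ and $1$ for $i=j$. The coefficients of $g_S$ are therefore $b_k\overline{u(k)}/W$, and

$$
\|g_S\|\ge L^{-2\sigma-1}\|u\|_{[L]}/W .\tag{3.7}
$$

Since $W\le\sum_{k<p}b_k|v_S(k)|^2$, estimate (2.3) gives

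$$
W\lesssim L^{2j-2\sigma}\log n\ \text{ in case (i)},\qquad W\lesssim P^{2j-2\sigma}\ \text{ in cases (ii) and (iii)}.\tag{3.8}
$$

Also $\sum_k(\chi_L)_ku(k)=1$, so $\|u\|_{[L]}\gtrsim L^{j+1/2}$ by (3.4). This proves (3.6) in case (i). It also proves it in case (ii), where $j-\mu=2(m-\sigma)$.

**Step 3: case (iii).** A rotation does not change $|u|$, so assume $z_0=1$. Write $V(k_0,\dots,k_i)=\det(v_l(k_a))_{a,l\le i}$. The determinant formula for Gram–Schmidt orthogonalization and Cauchy–Binet give, as in Heine's formula for orthogonal polynomials,

$$
u(0)=\frac{\sum_Ab_A\overline{V(A)}\,V(A,0)}{\sum_Ab_A|V(A)|^2}.
$$

Here $A$ runs over tuples $0\le k_0<\dots<k_{j-1}<p$, and $b_A=\prod_ib_{k_i}$.

Let $\Delta(\cdot)$ denote the Vandermonde product. For increasing arguments,
$$V(k_0,\dots,k_i)=\det(z_l^{k_a})/\Delta(z_0,\dots,z_i)$$
is a Schur polynomial. It is a sum of $\Delta(k_0,\dots,k_i)/\prod_{l\le i}l!$ monomials, counted with multiplicity, of degree at most $(j+1)p$. Each monomial equals $1+O(ph)$. For small $c_0$, the nonzero terms of the numerator thus have nearly the same argument, and

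$$
|u(0)|\gtrsim\frac{\sum_Ab_A\Delta(A)^2\prod_ik_i}{\sum_Ab_A\Delta(A)^2}.
$$

Since $\Delta(A)\le\prod_ik_i^{\,i}$ and $p\le n^2$, the denominator is at most

$$
\prod_{i<j}\sum_{k<p}b_kk^{2i}\lesssim(\log n)\prod_{i<m}L^{2i-2\sigma}\prod_{m\le i<j}p^{2i-2\sigma}.
$$

For the numerator, fix $l\in\{m-1,m\}$. Put $X_i=L$ for $i<l$ and $X_i=p$ for $i\ge l$. Keep only the tuples with $(2i+1)X_i\le(2j+1)k_i\le(2i+2)X_i$ for all $i$. They satisfy $k_i-k_{i'}\gtrsim X_i$ for $i'<i$, so they contribute $\gtrsim\prod_{i<j}X_i^{2i-2\sigma+1}$. Dividing gives
$$|u(0)|\gtrsim(\log n)^{-1}L^\sigma p^{j-\sigma}(L/p)^{|l-\sigma|}.$$
Choose $l$ with $|l-\sigma|=d$. By Lemma 3.6(a), $\|u\|_{[L]}\gtrsim L^{1/2}|u(0)|$. Now (3.7) and (3.8), with $P=p$, give (3.6).

**Step 4: the remaining case.** Suppose $j\ge m$ and $ph>c_0$. Then $\delta\ge1/j-o(1)$, so $\varphi_j(\delta)\le\varphi_j(\infty)+o(1)$. For integers $i\ge\max\{\mu,1\}$ we have
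$$\varphi_i(\infty)=-1+2(\mu-s)/i.$$
If $\varphi_j(\infty)\le0$, then (2.2) implies (3.3). Otherwise $\mu>s>0$. Take $i=m$ if $d=m-\sigma$, and $i=m-1=\mu$ if not. Then $\varphi_j(\infty)\le\varphi_i(\infty)\le\varphi_i(\delta)$, and (3.3) has already been proved for $i$ in case (ii) or (i). ∎

## 4. Risk Analysis in the Underparameterized Setting and Benefits of Overparameterization

Let $\operatorname{risk}_{\rm lin}$ be the least risk of any estimator that is linear in the samples. By the normal equations, it is attained by $I_D$ with $q=r$. The theorems of this section are proved in Appendix B.

**Theorem 4.1 (Risk in underparameterized regime).** *For $r>1/2$ there are $c_1,c_2>0$ such that, with high probability,*
$$
\operatorname{risk}_{\rm lin}\le c_2n^{1-2r},\qquad
\operatorname{risk}_{\rm lin}+c_1n^{1-2r}\le\operatorname{risk}^*_{\rm under}\le c_2n^{1-2r}(\log n)^{4r-2}.
$$

We can now state the main result.

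**Theorem 4.2 (The lowest risk at random points).** *Let $q=r>1/2$ and $s=r-\frac12$, and put*

$$
\boxed{\ \delta_c(r)=\max_{j\in\mathbb N,\ j>2s}\ \frac{j-2s}{2j\,\big(j-s+\operatorname{dist}(s,\mathbb Z)\big)}\ }
$$

*For every $\varepsilon>0$ there is $c>0$ such that, with high probability:*

(a) *$\operatorname{risk}(p)\le(1-c)\operatorname{risk}^*_{\rm under}$ for all $n^{1+\delta_c+\varepsilon}\le p\le D$. For these $p$, also $\operatorname{risk}(p)\le(1+n^{-c})\operatorname{risk}_{\rm lin}$.*

(b) *$\operatorname{risk}(p)\ge n^c\operatorname{risk}^*_{\rm under}$ for all $n\le p\le n^{1+\delta_c-\varepsilon}$.*

**Remark 4.3.** Part (a) has no analogue valid for all $q\ge r$. If $q\ge\lfloor2r\rfloor+\frac12$, then $j=\lfloor2r\rfloor$ satisfies $2s<j\le\mu$, so $\varphi(\delta)\ge1-2s/j>0$ for every $\delta$. By Theorems 3.1 and 4.1, every overparameterized estimator then loses by a power of $n$.

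On the grid there is no polynomial threshold. Let $\zeta$ be the Riemann zeta function, and let $r_0=0.8643\ldots$ solve $\zeta(2r_0)=2$.

**Theorem 4.4 (The lowest risk at equispaced points).** *Let $Z$ be the $n$th roots of unity, let $D>n$ be any integer, and let $q\ge r\ge0$.*

(a) *The risk is strictly decreasing on $n\le p\le D$.*

(b) *If $r\ge r_0$, it is strictly decreasing on $1\le p\le D$.*

(c) *If $r<r_0$ and $n\ge2$, there are $D\in n\mathbb N$ and $q\ge r$ such that $\operatorname{risk}(p)>\operatorname{risk}^*_{\rm under}$ for all $n\le p\le D$.*

(d) *If $q=r>1/2$ and $\sum_{\nu=1}^\ell\nu^{-2r}\ge\zeta(2r)/2$, then $\operatorname{risk}(p)<\operatorname{risk}^*_{\rm under}$ for all $\ell n<p\le D$.*

Part (b) contains the lowest risk theorem of [1], and (c) shows that $r_0$ cannot be lowered.

## 5. Discussion on Necessity of Polynomial Overparameterization

The following heuristic, which the proofs do not use, explains the exponent $9/8$ for $q=r=1$. The increments of the target then scale like those of Brownian motion. The tightest three nodes lie within $h\approx n^{-3/2}$ of each other, so the second divided difference of the data there has size $h^{-3/2}$. A polynomial of degree $p$ can match it only by oscillating with amplitude about $h^{-3/2}p^{-2}$.

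The oscillation could be confined to an arc of length $1/p$. The weighted norm, however, favors a slow return, which spreads the error as far as the neighboring nodes, at distance about $1/n$. The squared error is then about $h^{-3}p^{-4}n^{-1}$. This is below the optimal risk $n^{-1}$ when $p\gg n^{9/8}$. For $r=1$, then, the threshold is set by the closest triple of nodes rather than the closest pair.

## 6. Conclusion and Outlook

Weighted interpolation with $q=r$ keeps its advantage over least squares at random points, but it needs $n^{1+\delta_c(r)+o(1)}$ features, against $O(n)$ on the grid. We have not determined the behavior at $\delta=\delta_c$. For $q\ne r$ and $\varphi(\delta)\le0$ the two regimes have the same risk exponent, and our results do not say which wins. Higher dimensions and other bounded orthonormal systems also remain to be studied.

## Appendix A. Proof of Lemmas

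*Proof of Lemma 3.3.* (a) We use the matrix Chernoff inequality [16, Theorem 1.1]. If independent positive semidefinite $N\times N$ matrices have norm at most $R$ and their sum has mean $nI$, then the sum has spectrum in $[n/2,2n]$ with probability at least $1-2Ne^{-n/(8R)}$. Apply this to the matrices $(z^{l-k})_{k,l<N}$, $z\in Z$, with $R=N$.

(b) The expected number of tuples is at most $n\prod_i(nh_i)$. Use Markov's inequality and a union bound over $O(\log^Jn)$ choices.

(c) The expected number of pairs within $n^{-3}$ is at most $1/n$. A cluster with more than $J$ nodes contains a node with $J$ others within distance $J/M$. This contradicts (b), because $n^{1+\gamma}(2Jn^{-\gamma})^J<1$.

(d) Let $X$ count the subsets of order $j$ with diameter in $[h/2,h]$. Then $\mathbb EX\asymp n(nh)^j=\log^jn$. Disjoint subsets are independent, and the expected number of pairs of distinct overlapping such subsets is $O(n(nh)^{j+1})=o(1)$. Hence $\operatorname{Var}X\le\mathbb EX+o(1)$, and $X\ge1$ with high probability. The expected number of these subsets that have another node within $1/M$ is $O(n^{-\gamma}\log^jn)=o(1)$. As $h\le1/M$, with high probability each of them is a cluster. ∎

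*Proof of Lemma 3.4.* Put $(g,g')=\sum_k(k+1)^{2q}g_k\overline{g_k'}$. Suppose that $e$ vanishes on $Z$, and let $e^{(l)}$ be its part with frequencies in $[lN,(l+1)N)$. Lemma 3.3(a) applies to each $z^{-lN}e^{(l)}$ and gives $\|e^{(0)}\|\le2\sum_{l\ge1}\|e^{(l)}\|$. Since $q>1/2$, Cauchy–Schwarz yields

$$
N^{2q}\|e\|^2\lesssim(e,e).\tag{A.1}
$$

Take $e=I_py-\tilde Iy$. Minimality gives $(I_py,e)=0$ and $\langle\tilde Iy,e\rangle_\sigma=0$. The weights of these two inner products differ by at most $L^{2q}$. Hence

$$
(e,e)\le L^{2q}\|\tilde Iy\|\,\|e\|,\qquad L^{2q}\|e\|^2\le\|e\|_\sigma^2\le L^{2q}\|I_py\|\,\|e\| .
$$

Together with (A.1), these prove the first claim. For $e=z^k-I_pz^k$ we have $(e,e)=(z^k,e)\le(k+1)^{2q}\|e\|$, and (A.1) proves the second. ∎

*Proof of Lemma 3.5.* (a) Let $b=\lfloor K/J\rfloor$ and $Q(w)=b^{-1}\sum_{k<b}w^k$. Then $\|Q\|=b^{-1/2}$, and on the unit circle
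$$|Q(w)|\le1,\qquad |1-Q(w)|\gtrsim\min\{1,b|1-w|\}.$$
To see the last bound, write $w=e^{ix}$ with $|x|\le\pi$. If $b|x|\le\pi/2$, then $|\operatorname{Im}Q|\ge(b-1)|x|/\pi$. Otherwise $|Q|=|\sin(bx/2)|/(b|\sin(x/2)|)\le\cos(\pi/8)$. Now take

$$
\chi(w)=Q(w/z_*)\prod_{z\in C\setminus\{z_*\}}\frac{1-Q(w/z)}{1-Q(z_*/z)} .
$$

(b) Denote the maximum by $T_t(y)$. For admissible $S$ of order $j$,
$$\sum_{k<p}\omega_k^{-2t-1}|v_S(k)|^2\lesssim\Lambda_S^{2j-2t}.$$
For $j\ne m$ this follows from $|v_S(k)|\le k^j$, noting that $\Lambda_S\asymp p$ if $j>m$. For $j=m$ it follows from $|v_S(k)|\lesssim k^{m-1}\min\{k,\Lambda_S\}$. Cauchy–Schwarz now gives $T_t(y)\lesssim\|y\|_{t,C}$.

For the converse, first let $y$ be the indicator of a point $z_*$. Let $d_1\le d_2\le\cdots$ be the distances from $z_*$ to the other points. Let $S_j$ consist of $z_*$ and its $j$ nearest neighbors. Then $|y[S_j]|=(d_1\cdots d_j)^{-1}$ and $d_j\le\operatorname{diam}S_j\le2d_j$.

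Take $K=\operatorname{median}\{L,1/d_m,p\}$, with $d_m=\infty$ if $|C|\le m$. Part (a) gives $\|y\|_{t,C}\lesssim K^{t-j}|y[S_j]|$ for any $j$ such that $Kd_i\le1$ for $i\le j$ and $Kd_i\ge1$ for $i>j$. We can choose:

- $j<m$, if $1/d_m<L$;
- $j=m$, if $L\le1/d_m\le p$;
- $j\ge m$ with $d_j\le1/p$, if $1/d_m>p$.

In each case $S_j$ is admissible and $\Lambda_{S_j}\asymp K$. So $\|y\|_{t,C}\lesssim T_t(y)$ for data supported at one point.

For general $y$, use induction on $|C|$. Interpolate $y$ on $C\setminus\{z_*\}$ by $g$ with $\|g\|_t\lesssim T_t(y)$. The residual $y-g|_C$ is supported at $z_*$, and $T_t(y-g|_C)\lesssim T_t(y)$ by the direction already proved. The one-point case finishes the induction.

(c) Put $\rho'=2\sigma-\rho$. All of $\rho,\sigma,\rho'$ lie in $(m-1,m)$. Clearly $T_\sigma^2\le T_\rho T_{\rho'}$, so (b) gives

$$
\|y\|_{\sigma,C}^2\lesssim\|y\|_{\rho,C}\|y\|_{\rho',C}.\tag{A.2}
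$$

Let $F=(z^k)_{z\in C,\,k<p}$, $\Omega=\operatorname{diag}(\omega_k)$ and $G_t=F\Omega^{-2t-1}F^*$. Then $\|y\|_{t,C}^2=y^*G_t^{-1}y$, and $g_C$ has coefficient vector $\Omega^{-2\sigma-1}F^*G_\sigma^{-1}y$. Consequently

$$
\|g_C\|_\rho=\|A^{-1}G_\rho^{-1/2}y\|,\qquad A=G_\rho^{-1/2}G_\sigma G_{\rho'}^{-1/2}.
$$

The matrices $B_t=G_t^{-1/2}F\Omega^{-t-1/2}$ have orthonormal rows, and $A=B_\rho B_{\rho'}^*$. So all singular values of $A$ are at most one.

Choose a basis $Y=(y_i)$ of $\mathbb C^C$ that is orthogonal for both $G_\rho^{-1}$ and $G_{\rho'}^{-1}$. By Hadamard's inequality and (A.2),

$$
\det(Y^*G_\sigma^{-1}Y)\le\prod_i\|y_i\|_{\sigma,C}^2\lesssim\big(\det(Y^*G_\rho^{-1}Y)\det(Y^*G_{\rho'}^{-1}Y)\big)^{1/2}.
$$

This says that $\det A\gtrsim1$. Hence $\|A^{-1}\|\le1/\det A\lesssim1$. ∎

*Proof of Lemma 3.6.* (a) Apply Lemma 3.5(b) with $L=p=K$ and $t=m-\frac12$ to $y=z^k$, where $k<2K$. Since $|y[S]|\le(2K)^j$, there is $g\in\mathcal P_K$ with $g=z^k$ on $C$ and $\|g\|\lesssim K^{-1/2}$. Then $u(k)=\sum_{l<K}g_lu(l)$, and Cauchy–Schwarz applies.

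(b) The sequence $w=u\overline{u'}$ is a combination of at most $J^2$ sequences $\lambda^k$, with $|\lambda|=1$ and $\Delta\le|1-\lambda|\le(2J+1)\Delta$. Put $b=\max\{1,\lfloor1/((2J+1)\Delta)\rfloor\}$. Then $b\le2/\Delta$, and $|1-\lambda^b|\gtrsim1$ for each $\lambda$.

Write $\prod_\lambda(X-\lambda^b)=\sum_ie_iX^i$. Then $|\sum_ie_i|\gtrsim1$, $\sum_i|e_i|\lesssim1$, and $\sum_ie_iw(k+ib)=0$ for all $k$. For $K\ge L$,

$$
\Big(\sum_ie_i\Big)\sum_{k<K}w(k)=\sum_ie_i\sum_{k<K}\big(w(k)-w(k+ib)\big).
$$

As $J^2b\le K$, each inner sum on the right reduces to at most $2J^2b$ terms with indices below $2K$. Part (a) therefore gives

$$
\Big|\sum_{k<K}w(k)\Big|\lesssim(L\Delta)^{-1}\|u\|_{[K]}\|u'\|_{[K]}.\tag{A.3}
$$

For $k<p$ we have $\omega_k^{-\alpha}=\sum_{K=L}^p\tau_K(\alpha)\mathbf 1_{k<K}$, where $\tau_p(\alpha)=p^{-\alpha}$ and $\tau_K(\alpha)=K^{-\alpha}-(K+1)^{-\alpha}$ for $K<p$. These numbers satisfy $\tau_K(\alpha+\alpha')\asymp(\tau_K(2\alpha)\tau_K(2\alpha'))^{1/2}$. Multiply (A.3) by $\tau_K(\alpha+\alpha')$, sum over $K$, and apply Cauchy–Schwarz. ∎

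*Proof of Lemma 3.7.* We have $\|g_C\|_t\lesssim\|y\|_{t,C}$, by definition if $t=\sigma$ and by Lemma 3.5(c) otherwise. The coefficients of $g_C$ are $\omega_k^{-2\sigma-1}\overline{u_C(k)}$ for some $u_C\in U_C$. With $t'=2\sigma-t$, this gives $\|g_C\|_t^2=\sum_k\omega_k^{-2t'-1}|u_C(k)|^2$. By duality,

$$
\|g\|_{t,C'}=\max\Big\{\Big|\sum_kg_ku'(k)\Big|:\ u'\in U_{C'},\ \sum_{k<p}\omega_k^{-2t-1}|u'(k)|^2=1\Big\}.
$$

Distinct clusters satisfy the hypotheses of Lemma 3.6(b). Use it with $\alpha=t'+\frac12$, and with $\alpha'=t'+\frac12$ or $\alpha'=t+\frac12$, to get

$$
|\langle g_C,g_{C'}\rangle_t|\lesssim\frac{\|g_C\|_t\|g_{C'}\|_t}{L\operatorname{dist}(C,C')},\qquad \|g_C\|_{t,C'}\lesssim\frac{\|g_C\|_t}{L\operatorname{dist}(C,C')} .
$$

The clusters are $1/M$-separated. So the symmetric matrix with zero diagonal and entries $(L\operatorname{dist}(C,C'))^{-1}$ has row sums, and hence norm, $\lesssim(M/L)\log M\lesssim\eta$. It follows that $\|\Gamma y\|_t\lesssim[y]_t$, and that $(\Gamma y)|_Z=y+Ey$ for a linear map $E$ with $[Ey]_t\lesssim\eta[y]_t$.

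Every $\Gamma y$ is $\langle\cdot,\cdot\rangle_\sigma$-orthogonal to the polynomials in $\mathcal P_p$ that vanish on $Z$. Thus $\Gamma=\tilde I(\mathrm{Id}+E)$, and $\tilde I=\Gamma(\mathrm{Id}+E)^{-1}$ for large $n$. The Neumann series gives both estimates. ∎

*Proof of Lemma 3.8.* The case $j=0$ is immediate. Otherwise put $b_i=\min\{\kappa,\beta_i\}$ and $B=\sum_ib_i\le1$. Then

$$
\Phi\le\Psi-2s(\kappa-b_1),\qquad \Psi:=B-2sb_1-2\min\{\delta,b_j\}(j-\mu)_+ .
$$

Since $b_1\le B\le1$ and $b_1\le\kappa$, both conclusions follow from $\Psi\le B\varphi(\delta)$. To prove this, note that for $0\le t\le1$ and $i\ge1$,

$$
t-2st/i-2\min\{\delta,t/i\}(i-\mu)_+\le t\varphi_i(\delta).\tag{A.4}
$$

If $j<m$, then $(j-\mu)_+=0$. If $j>m$, then either all $b_i$ equal $\kappa$ or all are at least $\delta$, so $\min\{\delta,b_j\}=\min\{\delta,B/j\}$. In both cases, use $b_1\ge B/j$ and (A.4) with $(t,i)=(B,j)$. The same argument applies if $j=m=1$.

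If $j=m>1$, put $t=mb_m$. Then $b_1\ge t/m+(B-t)/(m-1)$. By (A.4),
$$\Psi\le t\varphi_m(\delta)+(B-t)\varphi_{m-1}(\delta)\le B\varphi(\delta).\qquad∎$$

## Appendix B. Proof of Theorems

*Proof of Theorem 4.1.* The quantities in the statement do not depend on $q$. We take $q=r$, so that $m>s$.

**Upper bound for least squares.** By Lemma 3.3(a), $I_N$ reproduces $\mathcal P_N$ and $\|I_Nz^k\|^2\le2$ for all $k$. Hence $\operatorname{risk}(N)\le3\sum_{k\ge N}a_k\lesssim N^{-2s}$.

**Upper bound for $\operatorname{risk}_{\rm lin}$.** For an angle $x$, let $t(x)$ be the least $t\in\{1,2,4,\dots\}$ such that each arc $x+[2l,2l+1]\,t/n$, $1\le l\le m$, contains a node. Choose one node $z_l$ from each arc, and estimate $f(e^{ix})$ by interpolation of degree less than $m$ at these nodes. The error is $f[S]\prod_l(e^{ix}-z_l)$, where $S=\{e^{ix},z_1,\dots,z_m\}$. If $t(x)\le\log^2n$, all distances in $S$ are comparable to $t(x)/n$. By (2.3), the mean squared error is then

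$$
\lesssim\sum_ka_k\min\{kt(x)/n,1\}^{2m}\lesssim(t(x)/n)^{2s}.
$$

It remains to show that, with high probability, $t\le\log^2n$ everywhere and $\int t^{2s}\lesssim1$. Removing nodes can only increase $t$. We may therefore replace $Z$ by a Poisson process with mean $n/2$, which can be coupled to be a subset of $Z$ with high probability. Its largest gap is $O(\log n/n)$ with high probability, and then $t$ equals $\bar t=\min\{t,\log^2n\}$. The variable $\bar t(x)$ has exponential tails, uniformly in $n$. Its values at points more than $(2m+1)\log^2n/n$ apart are independent. So $\int\bar t^{\,2s}$ has bounded mean and variance $O(\log^2n/n)$, and Chebyshev's inequality applies.

**The gap.** Let $e_k=(z^k)_{z\in Z}$ and $G=\sum_{k<D}a_ke_ke_k^*$. The $k$th coefficient of $I_Df$ is $a_ke_k^*G^{-1}f|_Z$, and $f-I_Df$ is uncorrelated with the samples. For $p\le n$, the estimator $I_pf$ has no frequencies $k\ge n$. With $H=\sum_{n\le k<2n}e_ke_k^*$, it follows that

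$$
\operatorname{risk}(p)-\operatorname{risk}_{\rm lin}=\mathbb E_\theta\|I_Df-I_pf\|^2\ge\sum_{n\le k<2n}a_k^2e_k^*G^{-1}e_k\gtrsim n^{-4s-2}\operatorname{tr}(G^{-1}H).\tag{B.1}
$$

Put $\ell=\lfloor n/24\rfloor$. The terms $k<\ell$ of $G$ have total rank at most $\ell$, and the others have total trace $\lesssim n^{1-2s}$. The $(2\ell+1)$st largest eigenvalue of $G$ is therefore $\lesssim n^{-2s}$. If $\Pi$ projects onto the top $2\ell$ eigenvectors, then $\operatorname{tr}(G^{-1}H)\gtrsim n^{2s}(\operatorname{tr}H-\operatorname{tr}\Pi H)$.

The diagonal entries of $H$ equal $n$. The squared moduli of the entries above the diagonal are pairwise independent, with mean $n$ and second moment at most $n^3$. By Chebyshev's inequality, $\|H\|_F^2\le3n^3$ with high probability. Then $\operatorname{tr}\Pi H\le\sqrt{2\ell}\,\|H\|_F\le n^2/2$, while $\operatorname{tr}H=n^2$. Hence (B.1) is $\gtrsim n^{-2s}$. ∎

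*Proof of Theorem 4.2.* Here $\mu=s-d$. For $j\ge2s$, put $\delta_j=(j-2s)/(2j(j-\mu))$. Then

$$
\varphi_j(\delta)=\max\{2(j-\mu)(\delta_j-\delta),\ -1-2d/j\},
$$

and $\varphi_j(\delta)\le-1$ once $j\ge1/\delta$. For $j<2s$ we have $\varphi_j\le1-2s/j<0$. Therefore $\varphi(\delta)>0$ for $\delta<\delta_c$, and $\varphi(\delta)<0$ for $\delta>\delta_c$.

Part (b) follows from the lower bound in Theorem 3.1, the monotonicity of $\varphi$, and the upper bound for $\operatorname{risk}^*_{\rm under}$ in Theorem 4.1.

For (a), note that $f_{\ge p}$ is uncorrelated with $f_{<p}$ and orthogonal to $\mathcal P_p$. Thus

$$
\operatorname{risk}(p)=\mathbb E_\theta\|f_{<p}-I_pf_{<p}\|^2+\sum_{k\ge p}a_k+\mathbb E_\theta\|I_pf_{\ge p}\|^2 .
$$

Because $q=r$, the map $I_p$ is the best linear estimator of $f_{<p}$ from the samples of $f_{<p}$. The first term is therefore at most $\mathbb E_\theta\|f_{<p}-I_Df_{<p}\|^2\le\operatorname{risk}_{\rm lin}$. The second is $O(p^{-2s})$. Proposition 3.9(b), with $\delta_0=\delta_c+\varepsilon$, bounds the third. Altogether, for some $c'>0$,
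$$\operatorname{risk}(p)\le\operatorname{risk}_{\rm lin}+n^{-2s-c'}.$$
By (2.2) and Theorem 4.1, $\operatorname{risk}_{\rm lin}\asymp n^{-2s}$ and $\operatorname{risk}^*_{\rm under}\ge(1+c_1/c_2)\operatorname{risk}_{\rm lin}$. Both inequalities in (a) follow. ∎

*Proof of Theorem 4.4.* By the discrete Fourier transform, the samples are equivalent to the sums $Y_k=\sum_\nu\theta_{k+\nu n}$, $0\le k<n$. Fix $k$, and put $A_k=\sum_\nu a_{k+\nu n}$ and $\pi_\nu=a_{k+\nu n}/A_k$.

Suppose that $l$ frequencies of this residue class lie below $p$. Then $\theta_{k+\nu n}$ is estimated by $w^{(l)}_\nu Y_k$. Here $w^{(0)}=0$, and for $l\ge1$ the vector $w^{(l)}$ is the probability vector on $\{0,\dots,l-1\}$ proportional to $(k+1+\nu n)^{-2q}$. The class contributes

$$
A_k\big(1-\|\pi\|^2+\|w^{(l)}-\pi\|^2\big)
$$

to the risk. Increasing $p$ by one increases $l$ by one in a single class.

(a) Let $l\ge1$, $w=w^{(l)}$, $w'=w^{(l+1)}$ and $\xi=w'-\pi$. We have $w'=w+t(\mathbf e_l-w)$, where $t=w'_l>0$ and $\mathbf e_l$ is the $l$th unit vector. Hence

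$$
\|w'-\pi\|^2-\|w-\pi\|^2=2t\Big(\xi_l-\sum_{\nu<l}w_\nu\xi_\nu\Big)-t^2\|\mathbf e_l-w\|^2 .
$$

It suffices to show that the expression in parentheses is nonpositive. Write $\xi_\nu=\pi_\nu(w'_\nu/\pi_\nu-1)$. Since $q\ge r\ge0$, both $\pi_\nu$ and $w_\nu'/\pi_\nu$ are nonincreasing for $\nu\le l$. If $\xi_l\ge0$, then $\xi_\nu\ge\xi_l$ for all $\nu<l$, and we are done. If $\xi_l<0$, then the negative terms of $\xi_0,\dots,\xi_l$ come last, and the total is nonnegative. So all partial sums are nonnegative. As $w$ is nonincreasing, summation by parts gives $\sum_{\nu<l}w_\nu\xi_\nu\ge0>\xi_l$.

(b) Passing from $l=0$ to $l=1$ changes the risk by $A_k(1-2\pi_0)$. Since $k+1\le n$ and $D$ is finite,
$$\frac1{\pi_0}=\sum_\nu\Big(1+\frac{\nu n}{k+1}\Big)^{-2r}<\zeta(2r)\le2 .$$
The change is therefore negative, and (a) completes the proof.

(c) Take $k=n-1$ and $D=\tau n$, with $\tau$ so large that $1/\pi_0=\sum_{\nu=1}^\tau\nu^{-2r}>2$. Then $\operatorname{risk}(n)>\operatorname{risk}(n-1)$. As $q\to\infty$, we have $w^{(l)}\to\mathbf e_0$ for every $l\ge1$ and every class. Thus $\operatorname{risk}(p)\to\operatorname{risk}(n)$ for each of the finitely many $p\ge n$.

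(d) The sequence $(1+\nu)^{2r}\pi_\nu$ is nonincreasing. Hence
$$Q:=\sum_{\nu<\ell}\pi_\nu\ge\zeta(2r)^{-1}\sum_{\nu=1}^\ell\nu^{-2r}\ge\tfrac12 .$$
For $q=r$ we have $w^{(\ell)}_\nu=\pi_\nu/Q$ when $\nu<\ell$. Since $0\le1/Q-1\le1$, this gives $\|w^{(\ell)}-\pi\|\le\|\pi\|=\|w^{(0)}-\pi\|$. The proof of (a) gives $\|w^{(\ell)}-\pi\|\le\|w^{(1)}-\pi\|$. Summing over the classes shows that $\operatorname{risk}(\ell n)\le\operatorname{risk}^*_{\rm under}$. By (a), the risk is strictly smaller for $p>\ell n$. ∎

## References

[1] Y. Xie, H.-H. Chou, H. Rauhut, and R. Ward, *Overparameterization and generalization error: weighted trigonometric interpolation*, SIAM J. Math. Data Sci., 4 (2022), pp. 885–908; arXiv:2006.08495.

[2] M. Belkin, D. Hsu, and J. Xu, *Two models of double descent for weak features*, SIAM J. Math. Data Sci., 2 (2020), pp. 1167–1180.

[3] B. Engquist, K. Ren, and Y. Yang, *A generalized weighted optimization method for computational learning and inversion*, ICLR 2022; arXiv:2201.09223.

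[4] E. Peters and M. Schuld, *Generalization despite overfitting in quantum machine learning models*, arXiv:2209.05523.

[5] H. Xu, Y. Shen, and Y. Zhao, *Double descent for random Fourier series models*, arXiv:2609.30338.

[6] H. Xu and Y. Shen, *Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models*, arXiv:2609.29286.

[7] W. Li, *Generalization error of minimum weighted norm and kernel interpolation*, arXiv:2008.03365.

[8] S. Kunis and D. Potts, *Stability results for scattered data interpolation by trigonometric polynomials*, arXiv:math/0702019.

[9] S. Chandrasekaran and H. N. Mhaskar, *A construction of linear bounded interpolatory operators on the torus*, arXiv:1011.5448.

[10] A. D. McRae, S. Karnik, M. A. Davenport, and V. Muthukumar, *Harmless interpolation in regression and classification with structured features*, arXiv:2111.05198.

[11] D. Batenkov, B. Diederichs, G. Goldman, and Y. Yomdin, *The spectral properties of Vandermonde matrices with clustered nodes*, arXiv:1909.01927.

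[12] S. Kunis and D. Nagel, *On the smallest singular value of multivariate Vandermonde matrices with clustered nodes*, arXiv:1907.07119.

[13] W. Li, *Multiscale estimates for the condition number of non-harmonic Fourier matrices*, arXiv:2308.00617.

[14] H. Whitney, *Differentiable functions defined in closed sets. I*, Trans. Amer. Math. Soc., 36 (1934), pp. 369–387.

[15] D. Krieg and M. Sonnleitner, *Random points are optimal for the approximation of Sobolev functions*, IMA J. Numer. Anal., 44 (2024).

[16] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.
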